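\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,algorithm,algpseudocode}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\Emb}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Vol}{Vol}
\DeclareMathOperator{\miss}{miss}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem{Definition}{Definition}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Proposition}{Proposition}[section]
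\newtheorem{Corollary}{Corollary}[section]

\title{On the price of robustness for global optimization within a single linear embedding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Random embeddings replace a search over $D$ box-constrained variables by a search over $d$ parameters. When only $d$ variables are active, the minimal domains of Binois, Ginsbourger and Roustant contain a solution with probability one. We determine how many evaluations it takes to find one. For Lipschitz functions of $d\ge2$ unknown coordinates, a small enough tolerance $\eps$ and a failure probability $\delta\le1/2$, the optimal budget within one $d$-dimensional embedding drawn in advance is of order $\eps^{-d}\min(D,1/\delta)^{d-1}$, with constants depending only on $d$. The lower bound holds for every law of the matrix, every domain and every adaptive algorithm. Random search, in comparison, pays a factor $\log(1/\delta)$. For $\delta\ge1/D$, a Gaussian matrix with a multiscale design attains the bound, while uniform sampling of its zonotope pays at least $\delta^{-(d+1)}$ for small $\delta$. With $2\le k\le d$ active variables and $\delta\ge1/D$, the optimal exponent of $1/\delta$ is $(k-1)/(d-k+1)$ among matrices with balanced rows, which include Gaussian ones, and is at least $(k-1)/(d-1)$ for arbitrary matrices.
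\end{abstract}

\section{Introduction}

Expensive black-box functions often have many inputs of which few matter. We consider the problem
\[
\text{find }\x^{**}\in\operatorname*{argmin}_{\x\in\X}f(\x),\qquad \X=[-1,1]^D,
\]
when $f$ depends on only $k$ of its $D$ coordinates and it is not known which. Random search benefits from this structure without identifying it \cite{BB}, but makes no use of the values it observes. The REMBO method of Wang et al.\ \cite{Wang} restricts the search to a random set of low dimension, on which Bayesian optimization is feasible.

This restriction carries a risk of failure, usually measured by the probability that the restricted domain contains no solution. Binois, Ginsbourger and Roustant \cite{BGR} described the smallest domains that bring this probability to zero. A solution that is present must still be located, however. The subject of this article is the budget needed to do so at a prescribed confidence level. Section~\ref{sec:related} reviews what is known, and Section~\ref{sec:motivation} formulates the question.

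\subsection{Related works and minimal domains}\label{sec:related}

Given $\A\in\R^{D\times d}$, let $\phi(\y)=p_\X(\A\y)$, where $p_\X$ clips each coordinate to $[-1,1]$. The embedded set is $\Emb=\phi(\R^d)$. If $\A$ is Gaussian, meaning that its entries are independent standard normal variables, and if $d\ge k$, then $\Emb$ almost surely contains a minimizer. With probability $1-\delta$, a minimizer has a pre-image of norm at most $k/\delta$ \cite[Theorem 3]{Wang}. For $k=d$, covering such a ball uniformly leads to a budget of order $\eps^{-d}\delta^{-d}$ at tolerance $\eps$, up to logarithms. Cartis and Otemissov \cite{CO} found the exact law of the smallest norm of a pre-image in the unconstrained setting.

Two compact parametrizations of the whole of $\Emb$ are given in \cite{BGR}. One is $\phi$ on the star-shaped set $\U$ of points $\y$ such that at least $d$ coordinates of $\A\y$ lie in $[-1,1]$. The other is defined on the zonotope $\Z=\B\X$, where the rows of $\B$ are an orthonormal basis of the range of $\A$. It is the back-projection $\gamma:\Z\to\Emb$, a bijection with inverse $\x\mapsto\B\x$ \cite[Theorem 2 and its proof]{BGR}.

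Later methods change the matrix or the domain. HeSBO \cite{Nayebi} uses a hashing matrix, and ALEBO \cite{Letham} searches only the unclipped part of $\Emb$. Papenmeier et al.\ \cite{BAxUS} identify the sparse sign embedding with the best worst-case probability of containing a solution, and enlarge it during the run. Other works use a succession of embeddings \cite{QY,CMO1,CMO2} or select the dimension online \cite{Qian26}. To our knowledge, no earlier result bounds from below the cost of confidence for all matrices and all algorithms.

\subsection{Motivation: containing a solution and finding it}\label{sec:motivation}

Wang et al.\ propose to reduce the risk by drawing several embeddings or by taking $d>k$. Binois et al.\ suggest that one can instead keep a single embedding and search all of it, and they take $d=k$ in all but one of their test problems. They support the choice of $\Z$ by a volume estimate: for orthonormal columns and rows of equal norm, the unclipped part fills at least a fraction $d^{-d/2}$ of $\Z$, whatever $D$ \cite[Proposition 2.2]{BGR}.

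One may therefore hope that a good matrix, a good parametrization and a good kernel would make failures rare at little cost. To test this, we leave all these choices free and ask:
\[
(\mathcal N):\quad\text{what is the smallest budget on $\Emb$ that reaches tolerance $\eps$ with probability $1-\delta$?}
\]

\subsection{Contributions}

We consider Lipschitz functions, noise-free evaluations, a matrix drawn before the search, $\delta\le1/2$, and $\eps$ below a threshold independent of $D$ and $\delta$. For $k=d\ge2$, the answer to $(\mathcal N)$ is
\[
\eps^{-d}\min(D,1/\delta)^{d-1},
\]
up to factors depending only on $d$ (Theorem~\ref{th:order}). In particular, certainty costs $D^{d-1}$. For $\delta\ge1/D$ the optimum is attained by a simple multiscale design with a Gaussian matrix (Theorem~\ref{th:upper}). With the same matrix and small $\delta\ge1/D$, uniform sampling of $\Z$ has exponent at least $d+1$ (Proposition~\ref{prop:Z}). The exponent can thus be lowered to $d-1$, and no change of matrix, domain, mapping or kernel lowers it further.

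For $2\le k\le d$ and $\delta\ge1/D$, the same design has exponent $(k-1)/(d-k+1)$. This is optimal among all matrices when $k=2$ or $k=d$, and among matrices with balanced rows for every $k$ (Theorem~\ref{th:larger}). For unbalanced matrices and $2<k<d$ we prove only the lower bound $(k-1)/(d-1)$.

Section~\ref{sec:main} states these results. Section~\ref{sec:BO} draws their consequences for Bayesian optimization, and Section~\ref{sec:end} lists open questions. Proofs are gathered in Appendix~\ref{ap:proofs}.

\section{Optimal budgets for question \texorpdfstring{$(\mathcal N)$}{(N)}}\label{sec:main}

Throughout, $2\le k\le d\le D$ and $0<\eps\le1/2$. We write $\A_i$ for the $i$th row of $\A$, and $\A_I$ for the submatrix of rows indexed by $I$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $d$ and may change from line to line. Let $\F_k$ be the class of functions $f(\x)=g(\x_I)$ on $\X$, with $|I|=k$ and $g$ 1-Lipschitz for $\|\cdot\|_\infty$.

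\begin{Definition}
A \emph{single-embedding method} with budget $N$ first draws $\A\in\R^{D\times d}$ from an arbitrary law. It then evaluates $f$ at points $\x_1,\dots,\x_N\in\Emb$, each of which may depend on $\A$, on earlier values and on internal randomness. Its \emph{gap} is $\min_tf(\x_t)-\min_\X f$. It \emph{fails} if the gap is at least $\eps$. It is \emph{$(\eps,\delta)$-reliable} on $\F_k$ if it fails with probability at most $\delta$ on every $f\in\F_k$.
\end{Definition}

The method may know $k$, $\eps$ and $\delta$. The definition covers REMBO with $\phi$ or $\gamma$, for any domain, kernel and acquisition function, as well as HeSBO and ALEBO. It does not cover methods that learn or keep renewing the embedding.

\subsection{A lower bound for every matrix}

As is classical, see e.g.\ \cite{Bull}, we hide a small basin in a flat function. Let $\lambda$ be the uniform probability on $(-1,1)^k$. A \emph{target} is a pair $(I,\xi)$ with $|I|=k$ and $\xi\in(-1,1)^k$. The \emph{random needle} is the function
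\[
f_{I,\xi}(\x)=-\max\big(0,\ \eps-\|\x_I-(1-\eps)\xi\|_\infty\big)\in\F_k,
\]
with $I$ uniform and $\xi\sim\lambda$ independent. A lower bound on the failure probability for the random needle is also one for some fixed element of $\F_k$.

Put $h=\eps/(1-\eps)$, and say that $\y\in\R^d$ \emph{hits} $(I,\xi)$ if $\|\A_I\y-\xi\|_\infty<h$. For a finite set $T\subset\R^d$, define
\[
\miss_I=\lambda\{\xi:\text{ no point of $T$ hits }(I,\xi)\},\qquad
\miss(\A,T)=\binom Dk^{-1}\sum_{|I|=k}\miss_I .
\]
For a given $I$, one point hits a set of measure at most $h^k$.

\begin{Lemma}\label{lem:reduction}
Let $\phi(\y_1),\dots,\phi(\y_N)$ be the points that a single-embedding method evaluates on the zero function, and let $T=\{\y_t/(1-\eps):t\le N\}$. The method fails on the random needle with probability at least $\E\miss(\A,T)\ge1-Nh^k$.
\end{Lemma}

The proof is in Appendix~\ref{ap:reduction}. It remains to show that a small set $T$ misses many targets, whatever the matrix.

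\begin{theorem}\label{th:lower}
Let $k=d\ge2$. There is $\eps_d>0$, depending only on $d$, such that the following holds for $\eps\le\eps_d$ and every integer $1\le m\le D-d+1$. Every single-embedding method with budget
\[
N\le N_m:=\frac1{4d}\binom{m+d-1}{d-1}\Big(\frac1\eps-1\Big)^d
\]
fails on the random needle with probability at least $1/(4m)$.
\end{theorem}

The proof occupies Appendices~\ref{ap:cells} and \ref{ap:lower}. Random search is efficient because each evaluation serves all sets $I$ at once. On $\Emb$, we find many targets for which such sharing is impossible. Any $n$ generic rows cut $\R^d$ into about $n^{d-1}$ cones. Inside these we construct disjoint convex regions, each attached to one set $I$, whose targets can be hit only from within the region. The construction uses a star-shaped set like the set $\U$ of \cite{BGR}, formed from the facets of one cone. These targets need about $n^{d-1}\eps^{-d}$ points, and they make up a fraction of order $1/n$ of all targets on the $n$ rows. Averaging over the choice of rows, in the manner of Clarkson and Shor \cite{CS}, gives the theorem.

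\subsection{A matching multiscale design}

For $R>0$, the \emph{multiscale design} consists of independent points
\begin{equation}\label{eq:design}
\y=R\,2^{-j}\mathbf g,\qquad \mathbf g\sim N(0,\mathbf I_d),\qquad \Prob(j=l)=(1-2^{-1/2})\,2^{-l/2}\quad(l=0,1,\dots),
\end{equation}
with $j$ and $\mathbf g$ independent.

\begin{theorem}\label{th:upper}
Let $2\le k\le d$, let $\A$ be Gaussian and let $f\in\F_k$. Evaluating $f\circ\phi$ at $N\ge\eps^{-k}R^{k-1}$ points drawn from \eqref{eq:design} fails with probability at most $CR^{-(d-k+1)}$. Hence, for $0<\delta\le1/2$, there is an $(\eps,\delta)$-reliable method on $\F_k$ with budget at most
\[
C\eps^{-k}\delta^{-(k-1)/(d-k+1)}.
\]
\end{theorem}

This is proved in Appendix~\ref{ap:upper}. For $k=d$ and $\delta<1/D$, it is cheaper to give each remaining missed target a point of its own. The two bounds then meet for all $\delta$ (Appendix~\ref{ap:order}).

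\begin{theorem}\label{th:order}
Let $2\le d\le D$, $\eps\le\eps_d$ and $0\le\delta\le1/2$, with $1/0=\infty$. The smallest budget $N^*$ of a single-embedding method of dimension $d$ that is $(\eps,\delta)$-reliable on $\F_d$ satisfies
\[
c\,\eps^{-d}\min(D,1/\delta)^{d-1}\le N^*\le C\,\eps^{-d}\min(D,1/\delta)^{d-1}.
\]
\end{theorem}

\subsection{Embeddings larger than the effective dimension}

For $\A$ of rank $d$, let $\ell_i=\A_i(\A^\top\A)^{-1}\A_i^\top$ be the squared norm of row $i$ after the columns have been orthonormalized, and set
\[
\kappa(\A)=\frac D{d^2}\sum_{i=1}^D\ell_i^2 .
\]
Since $\sum_i\ell_i=d$ and $\ell_i\le1$, we have $1\le\kappa(\A)\le D$. The case $\kappa(\A)=1$ is the equal-norm hypothesis of \cite[Proposition 2.2]{BGR}.

\begin{Definition}
For $\kappa_0\ge1$, a method is \emph{$\kappa_0$-balanced} if, with probability at least $1/2$, its matrix has rank $d$ and $\kappa(\A)\le\kappa_0$.
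\end{Definition}

For Gaussian matrices, $\kappa(\A)\to1+2/d$ as $D\to\infty$ by the law of large numbers. They are therefore $\kappa_0$-balanced for all $D$, with $\kappa_0$ depending only on $d$.

\begin{theorem}\label{th:larger}
Let $2\le k\le d\le D$ and $0\le\delta\le1/2$. Consider a single-embedding method with budget $N$ that is $(\eps,\delta)$-reliable on $\F_k$.
\begin{enumerate}
\item[(i)] If $\eps\le c$, then $N\ge c\,\eps^{-k}\min(D,1/\delta)^{(k-1)/(d-1)}$.
\item[(ii)] If the method is $\kappa_0$-balanced and $\eps\le c'$, then $N\ge c'\eps^{-k}\min(D,1/\delta)^{(k-1)/(d-k+1)}$, where $c'>0$ depends only on $d$ and $\kappa_0$.
\end{enumerate}
\end{theorem}

For $\delta\ge1/D$, part (ii) matches Theorem~\ref{th:upper}, and so does part (i) when $k=2$. The proof, in Appendix~\ref{ap:larger}, differs from that of Theorem~\ref{th:lower}, because pre-images of targets are now unbounded. We summarize the design points on which $k-1$ given rows are small by a few of these points. There are few possible summaries, so further rows are typically small on the same summary. The design can then hardly move such a row while keeping the first $k-1$ small.

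\subsection{Discussion}

Uniform sampling of $\X$ is $(\eps,\delta)$-reliable on $\F_k$ with $\lceil(2/\eps)^k\log(1/\delta)\rceil$ points. The power of $1/\delta$ is therefore due to the embedding. As an example, take $k=d=6$, $D\ge30$ and $m=25$. For $\eps$ small enough, a failure probability below $1\%$ requires more than $5900\,\eps^{-6}$ evaluations on $\Emb$, while $300\,\eps^{-6}$ random points of $\X$ achieve it.

Any fixed number of embeddings still leaves a power of $1/\delta$. Indeed, $r$ embeddings of dimension $d$ drawn in advance lie in the embedded set of the concatenated matrix. For $rd\le D$ and $\delta\ge1/D$, Theorem~\ref{th:larger}(i) gives them an exponent of at least $(k-1)/(rd-1)$.

These are worst-case statements, and our thresholds on $\eps$ are very small. They do not conflict with the gains observed in \cite{BGR} on benchmark functions with a few hundred evaluations.

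\section{Application to Bayesian optimization}\label{sec:BO}

\subsection{Choice of the design on the zonotope}

The procedure of \cite{BGR} starts from a design of experiments in $\Z$. The uniform distribution is the obvious candidate, but it loses a factor $\delta^{-2}$ against Theorem~\ref{th:upper}.

\begin{Proposition}\label{prop:Z}
Let $k=d\ge2$, let $\A$ be Gaussian, and suppose $\eps\le c$ and $1/D\le\delta\le c$. If evaluating $f\circ\gamma$ at $N$ independent uniform points of $\Z$ is $(\eps,\delta)$-reliable on $\F_d$, then $N\ge c\,\eps^{-d}\delta^{-(d+1)}$.
\end{Proposition}

The proof is in Appendix~\ref{ap:Z}. With probability of order $\delta$ the solution has a pre-image under $\phi$ of norm about $1/\delta$, and such distant regions occupy very little volume in $\Z$. Algorithm~\ref{alg} transfers the multiscale design to $\Z$. Since $\gamma(\z_t)=\phi(\y_t)$ and further evaluations cannot increase the gap, it inherits the guarantee of Theorem~\ref{th:upper}.

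\begin{algorithm}[htb]
\caption{REMBO on $\Z$ with a multiscale initial design}\label{alg}
\begin{algorithmic}[1]
\Require $k$, $d$, tolerance $\eps$, scale $R$ of order $\delta^{-1/(d-k+1)}$.
\State Draw a Gaussian $\A$. Compute $\B$ from it, keeping $\A$ itself unchanged.
\State Draw $\y_1,\dots,\y_N$ from \eqref{eq:design}, with $N=\lceil\eps^{-k}R^{k-1}\rceil$.
\State Record the value $f(\phi(\y_t))$ at the point $\z_t=\B\phi(\y_t)\in\Z$.
\State Continue with any model and acquisition function on $\Z$.
\end{algorithmic}
\end{algorithm}

\subsection{Average performance and smoothness}

The failures in Theorem~\ref{th:lower} are frequent enough to affect averages, and they persist for smooth functions.

\begin{Corollary}\label{cor}
Let $k=d\ge2$ and consider any single-embedding method.
\begin{enumerate}
\item[(i)] Let $\eps\le\eps_d$, and run the method on the random needle until its gap is below $\eps$. The expected number of evaluations is at least $c\,\eps^{-2}\log D$ if $d=2$, and at least $c\,\eps^{-d}D^{d-2}$ if $d\ge3$.
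\item[(ii)] There is a compactly supported $C^\infty$ function $\psi$ on $\R^d$, depending only on $d$, with the following property. For each $1\le N\le cD^{d-1}$, the expected gap after $N$ evaluations is at least $cN^{-1/(d-1)}$ on some function $f(\x)=\psi(\x_I-\va)$.
\end{enumerate}
\end{Corollary}

See Appendix~\ref{ap:cor}. When the active variables are known, the minimax expected gap on a ball of the reproducing kernel Hilbert space of a Mat\'ern kernel with smoothness $\nu$ has order $N^{-\nu/d}$ \cite{Bull}. The translates of $\psi$ lie in one such ball. So a single embedding with $d=k$ cannot attain this rate uniformly in $D$ once $\nu>d/(d-1)$. This includes, for every $d\ge2$, the value $\nu=5/2$ used in \cite{BGR}.

\section{Conclusion and perspectives}\label{sec:end}

Minimal domains ensure that a solution is present. When $d=k\ge2$ and $\eps$ is small, finding it with probability $1-\delta$ multiplies the usual budget $\eps^{-d}$ by $\min(D,1/\delta)^{d-1}$, even for the best matrix and algorithm. A smaller order requires a larger embedding or leaving the embedding.

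Three questions remain open. The first is whether unbalanced matrices can beat the exponent $(k-1)/(d-k+1)$ when $2<k<d$. The second is the optimal budget for $k<d$ when $\delta$ is much smaller than $1/D$. The third is the true dependence of the constants, and of $\eps_d$, on $d$.

\appendix
\section{Proofs}\label{ap:proofs}

\subsection{Proof of Lemma \ref{lem:reduction}}\label{ap:reduction}

Suppose that $\|\phi(\y)_I-(1-\eps)\xi\|_\infty<\eps$. Then $\phi(\y)_I\in(-1,1)^k$, so these coordinates are not clipped and $\phi(\y)_I=\A_I\y$. Hence $\y/(1-\eps)$ hits $(I,\xi)$.

Fix the randomness of the method. If $T$ misses $(I,\xi)$, then $f_{I,\xi}$ vanishes at every $\phi(\y_t)$. By induction on $t$, the run on $f_{I,\xi}$ coincides with the run on the zero function, and its gap is $\eps$. Averaging gives the first bound. The second follows from $\miss_I\ge1-Nh^k$. \qed

\subsection{Properties of the cells of an arrangement}\label{ap:cells}

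Let $S$ index $n\ge d\ge2$ rows of $\A$, any $d$ of which are linearly independent. A \emph{cell} is a connected component $\Delta$ of the complement of the hyperplanes $H_i=\{\y:\A_i\y=0\}$, $i\in S$. Its closure is a pointed polyhedral cone. Let $F(\Delta)\subseteq S$ index its facets, and let $e(\Delta)\ge d$ be its number of extreme rays. Each extreme ray lies in exactly $d-1$ of the hyperplanes, all of which support facets of $\Delta$. Put $M=\binom n{d-1}$.

We use the zone theorem \cite{ESS}: in an arrangement of $n$ affine hyperplanes in $\R^s$, the numbers of faces of the cells that meet a given further hyperplane sum to $O(n^{s-1})$, with a constant depending only on $s$. For $s=1$ this is trivial.

\begin{Lemma}\label{lem:zone}
We have $\sum_\Delta e(\Delta)=2^dM$, and $\sum_\Delta|F(\Delta)|\,e(\Delta)\le\zeta\,2^dM$ for a constant $\zeta$ depending only on $d$.
\end{Lemma}

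\begin{proof}
Any $d-1$ of the hyperplanes meet in a line, which gives two rays. Each of these is an extreme ray of exactly $2^{d-1}$ cells. This proves the identity.

Fix $i\in S$. It suffices to show that $\sum_{\Delta:\,i\in F(\Delta)}e(\Delta)\le Cn^{d-2}$, since $n^{d-1}\le CM$. Rays contained in $H_i$ contribute at most $2^d\binom{n-1}{d-2}$. For the other rays, by symmetry we need only count cells on which $\A_i\y>0$. Their sections by $\{\A_i\y=1\}$ are the cells of an arrangement of $n-1$ affine hyperplanes in dimension $d-1$, and their extreme rays outside $H_i$ become vertices. Every such section has a vertex, and it is unbounded if $i\in F(\Delta)$.

Take a cube containing all vertices in its interior. Each unbounded section meets one of the $2(d-1)$ hyperplanes bounding this cube. The zone theorem bounds their total number of vertices by $Cn^{d-2}$.
\end{proof}

For $I\subseteq F(\Delta)$ with $|I|=d$, define
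\begin{align*}
\Delta_I&=\{\y\in\Delta:\ |\A_i\y|<|\A_l\y|\text{ for all }i\in I,\ l\in F(\Delta)\setminus I\},\\
K(\Delta,I)&=\A_I\Delta_I\cap(-1,1)^d .
\end{align*}
Each $|\A_i\y|$ is linear on $\Delta$, so $\Delta_I$ is a convex cone and $K(\Delta,I)$ is convex. The cones $\Delta_I$ are pairwise disjoint as $(\Delta,I)$ varies.

\begin{Lemma}\label{lem:volume}
Every cell satisfies $\sum_I\Vol K(\Delta,I)\ge e(\Delta)/d$.
\end{Lemma}

\begin{proof}
Changing the sign of a row only reflects the sets $K(\Delta,I)$. We may thus assume that $\Delta=\{\y:\A_l\y>0\text{ for all }l\in F\}$, where $F=F(\Delta)$. Let $\vv$ generate an extreme ray, and let $J\subset F$ index the $d-1$ rows vanishing on it. Then $\A_l\vv>0$ for $l\in F\setminus J$. As the cone is pointed, distinct extreme rays have distinct sets $J$.

For $\vu\in(0,1)^{d-1}$, the line $\{\A_J\y=\vu\}$ has direction $\vv$. Along it, $\min_{l\in F\setminus J}\A_l\y$ increases strictly and continuously from $-\infty$ to $+\infty$. Let $\y(\vu)$ be the point where it equals $1$. All facet forms are positive there, so $\y(\vu)\in\Delta$.

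Let $\Omega_{J,i}$ be the set of $\vu$ for which this minimum is attained at $l=i$ only. For $i\ne l$, the set $\{\A_i\y=\A_l\y=1\}$ has dimension $d-2$, so its image under $\A_J$ is null in $\R^{d-1}$. Therefore $\sum_i\Vol_{d-1}(\Omega_{J,i})=1$.

Let $I=J\cup\{i\}$, $\vu\in\Omega_{J,i}$ and $0<t<1$. Then $t\,\y(\vu)\in\Delta_I$. Writing coordinate $i$ last, it follows that $K(\Delta,I)$ contains the pyramid
\[
\{t(\vu,1):\ \vu\in\Omega_{J,i},\ 0<t<1\},
\]
whose volume is $\Vol_{d-1}(\Omega_{J,i})/d$. On this pyramid, coordinate $i$ is strictly the largest. Hence the pyramids arising from different pairs $(J,i)$ with the same $I$ are disjoint. Summing over $i$ and over the extreme rays gives the claim.
\end{proof}

\subsection{Proof of Theorem \ref{th:lower}}\label{ap:lower}

Let $n=m+d-1$, so that $d\le n\le D$ and the hypothesis reads $Nh^d\le M/(4d)$. Choose $\eps_d$ so that $h\le2^{-4\zeta-d}/(4d)$ whenever $\eps\le\eps_d$. By Lemma~\ref{lem:reduction}, it suffices to prove
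\begin{equation}\label{eq:miss}
\miss(\A,T)\ge\frac1{4m}\qquad\text{for all $\A$ and all $T$ with $|T|\le N$.}
\end{equation}
For fixed $T$, the left side is continuous in $\A$, as it is determined by volumes of finite unions of boxes with centers $\A_I\y$. By density, we may assume that any $d$ rows of $\A$ are independent.

Fix a set $S$ of $n$ rows, and keep only the cells with $|F(\Delta)|\le4\zeta$. By Lemma~\ref{lem:zone}, they account for at least three quarters of $\sum_\Delta e(\Delta)$. Since $\lambda=2^{-d}\Vol$, Lemma~\ref{lem:volume} gives
\[
\sum_{\text{kept }(\Delta,I)}\lambda\big(K(\Delta,I)\big)\ge\frac{3M}{4d}.
\]
There are at most $2^dM/d$ cells, because $e(\Delta)\ge d$. So this sum has at most $2^{4\zeta+d}M/d$ terms.

For a convex set $K\subseteq(-1,1)^d$, let $K^-=\{\xi:\xi+(-h,h)^d\subseteq K\}$. This set is obtained by eroding $K$ by a segment of length $2h$ along each axis in turn. Each step preserves convexity and shortens every chord in that direction by at most $2h$, so it removes $\lambda$-measure at most $h$. Thus $\lambda(K^-)\ge\lambda(K)-dh$, and
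\[
\sum_{\text{kept }(\Delta,I)}\lambda\big(K(\Delta,I)^-\big)\ge\frac{3M}{4d}-2^{4\zeta+d}Mh\ge\frac M{2d}.
\]

The families of targets $\{I\}\times K(\Delta,I)^-$ are pairwise disjoint, as $\A_I$ is injective. If $\y$ hits a target in such a family, then $\A_I\y\in K(\Delta,I)$, hence $\y\in\Delta_I$. Each point of $T$ therefore hits targets in at most one family, and these have measure at most $h^d$. Consequently
\[
\sum_{I\subseteq S,\ |I|=d}\miss_I\ge\frac M{2d}-Nh^d\ge\frac M{4d}=\frac1{4m}\binom nd .
\]
Dividing by $\binom nd$ and averaging over $S$ proves \eqref{eq:miss}. \qed

\subsection{Proof of Theorem \ref{th:upper}}\label{ap:upper}

Let $f(\x)=g(\x_I)$, and let $\xi\in[-1,1]^k$ minimize $g$. Clipping does not increase the distance to $\xi$, so the method succeeds if some design point satisfies $\|\A_I\y-\xi\|_\infty<\eps$. Let $\sigma_1\ge\dots\ge\sigma_k$ be the singular values of $\A_I$, and put $q=d-k+1$.

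Condition on $\A$ and suppose $R\sigma_k\ge1$. Choose $l\ge0$ such that $\rho=R2^{-l}$ satisfies $1\le\rho\sigma_k<2$. Given $j=l$, the vector $\A_I\y$ is centered Gaussian with covariance $\rho^2\A_I\A_I^\top$. On $[-2,2]^k$ its density is at least
\[
\frac{e^{-2k}}{(2\pi)^{k/2}\rho^k\sigma_1\cdots\sigma_k}\ge c\,(\rho\sigma_1)^{-(k-1)}.
\]
As $k\ge2$ and $2^l>R\sigma_k/2$, each design point succeeds with probability at least
\[
c\,\eps^k\,2^{l(k-3/2)}(R\sigma_1)^{-(k-1)}\ge c\,\eps^k(R\sigma_k)^{1/2}(R\sigma_1)^{-(k-1)}.
\]
The failure probability is therefore at most
\begin{equation}\label{eq:twoterms}
\Prob(\sigma_k<1/R)+\E\exp\big(-c\,(R\sigma_k)^{1/2}\sigma_1^{-(k-1)}\big).
\end{equation}

The ordered singular values of a $k\times d$ Gaussian matrix have a joint density proportional to $\prod_i\sigma_i^{d-k}e^{-\sigma_i^2/2}\prod_{i<i'}(\sigma_i^2-\sigma_{i'}^2)$, see e.g.\ \cite{Edelman}. Bound every polynomial factor except $\sigma_k^{d-k}$ by a power of $\sigma_1$, and integrate out the intermediate values. This shows that the density of $(\sigma_1,\sigma_k)$ at $(s,t)$ is at most $Ct^{q-1}e^{-s^2/4}$. The first term of \eqref{eq:twoterms} is thus at most $CR^{-q}$. So is the second, since
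\[
\int_0^\infty t^{q-1}\exp\big(-c\,(Rt)^{1/2}s^{-(k-1)}\big)\,dt=CR^{-q}s^{2q(k-1)}.
\]
Taking $R=(C/\delta)^{1/q}$ gives the stated budget. \qed

\subsection{Proof of Theorem \ref{th:order}}\label{ap:order}

\emph{Lower bound.} If $\delta\ge1/5$, the bound $Nh^d\ge1/2$ from Lemma~\ref{lem:reduction} suffices. Otherwise take $m=\min(D-d+1,\lfloor1/(5\delta)\rfloor)$. Then $1/(4m)>\delta$, so Theorem~\ref{th:lower} gives $N^*>N_m\ge c\,\eps^{-d}m^{d-1}$. Since $D-d+1\ge D/d$, we have $m\ge\min(D,1/\delta)/(10d)$.

\emph{Upper bound.} Theorem~\ref{th:upper} covers $\delta\ge1/D$. It remains to build a method with budget $C\eps^{-d}D^{d-1}$ that never fails, which we do by a standard alteration argument. Take a grid of at most $(3/\eps)^d$ points of $[-1,1]^d$ such that every point of this cube is within sup-distance $\eps/2$ of the grid. Draw $\A$ and the design of Theorem~\ref{th:upper} for tolerance $\eps/2$ and failure probability $1/D$.

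Call a pair $(I,\xi)$, with $\xi$ in the grid, uncovered if no design point has $\|\phi(\y)_I-\xi\|_\infty<\eps/2$. Applying Theorem~\ref{th:upper} to $\x\mapsto\|\x_I-\xi\|_\infty$, the expected number of uncovered pairs is at most $(3/\eps)^dD^{d-1}$. Fix an outcome with no more than this number and with all $\A_I$ invertible. Add the point $\A_I^{-1}\xi$ for each uncovered pair. The resulting design has gap less than $\eps$ on all of $\F_d$. \qed

\subsection{Proof of Theorem \ref{th:larger}}\label{ap:larger}

The following lemma combines three known devices: bases of maximal volume \cite{AK}, the sampling lemma \cite{GW}, and the counting used in sample compression \cite{LW}. We prove what we need of them.

\begin{Lemma}\label{lem:compression}
Let $1\le q\le d$, $\beta>0$ and $\Lambda\ge1$. Let $\J$ be a family of at least $\beta D^{k-1}$ ordered $(k-1)$-tuples of distinct row indices. Suppose that each $J\in\J$ has a subspace $W_J\subset\R^d$ of codimension $q$ such that
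\begin{equation}\label{eq:dominate}
|\A_i\z|\le\Lambda\|\A_J\z\|_\infty\qquad\text{for all }\z\in W_J\text{ and all }i\le\max J .
\end{equation}
There is $c'>0$, depending only on $d,\beta,\Lambda$, with the following property. If $h\le c'$, $|T|\le N$, $Nh^k\ge1/2$, $\delta\ge1/D$ and $\miss(\A,T)\le2\delta$, then $Nh^k\ge c'\delta^{-(k-1)/q}$.
\end{Lemma}

\begin{proof}
Set
\[
\eta=\frac1{8(1+q)(1+\Lambda)},\qquad\theta=\frac{\eta^{k-1}}4,\qquad\alpha=\frac{8qh^k}\theta,
\]
and take $h$ small enough that $h\le\eta$ and $\alpha\le1$. For $J\in\J$, let $T_J=\{\y\in T:\|\A_J\y\|_\infty\le2\eta\}$, and let $\pi_J$ be the orthogonal projection onto $W_J^\perp$.

\emph{Step 1: summarizing $T_J$.} Consider the subsets of $T_J$, including the empty one, whose projections under $\pi_J$ form a linearly independent family. Order them totally: first by cardinality, then by the volume of the parallelotope spanned by the projections, then by a fixed tie-breaking rule. For $T'\subseteq T$, let $G_J(T')$ be the greatest of them contained in $T'$. It has at most $q$ elements. Call $\y\in T_J$ \emph{controlled} if
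\[
\pi_J\y=\sum_{\vb\in G_J(T')}c_\vb\,\pi_J\vb\qquad\text{with all }|c_\vb|\le1 ,
\]
and let $V_J$ be the number of uncontrolled points of $T_J$.

If $\y$ is uncontrolled, a greater subset is obtained either by adding $\y$ to $G_J(T')$ or by exchanging it for some $\vb$ with $|c_\vb|>1$. Hence $\y\in G_J(T'\cup\{\y\})$. Now put each point of $T$ in $T'$ independently with probability $\alpha$. The event $\y\in G_J(T'\cup\{\y\})$ is independent of whether $\y\in T'$, so
\[
\alpha\,\Prob(\y\text{ is uncontrolled})\le\Prob\big(\y\in G_J(T')\big).
\]
Summing over $\y\in T_J$ gives $\E V_J\le q/\alpha=\theta/(8h^k)$.

Call $J$ \emph{good} if $V_Jh^k\le\theta/2$. By Markov's inequality, each $J$ is good with probability at least $3/4$. So at least half of $\J$ is good with probability at least $1/2$. Also $|T'|\le3\alpha N$ with probability at least $2/3$. Fix $T'$ with both properties. The set $G_J=G_J(T')$ then takes at most $n_0=(1+3\alpha N)^q$ values as $J$ varies.

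\emph{Step 2: missed targets.} For $G\subseteq T'$, put
\[
Q_G=\{i:\ |\A_i\vb|\le2\eta\text{ for all }\vb\in G\},\qquad Q(J)=\{i\in Q_{G_J}:\ i\le\max J\}.
\]
Note that $J\subseteq Q(J)$. Let $J$ be good and $i\in Q(J)\setminus J$. A controlled point can be written $\y=\sum_\vb c_\vb\vb+\z$ with $\z\in W_J$, and then $\|\A_J\z\|_\infty\le2\eta(1+q)$. By \eqref{eq:dominate},
\[
|\A_i\y|\le2\eta q+2\eta(1+q)\Lambda\le1/4 .
\]
On $I=J\cup\{i\}$, the targets with $\|\xi_J\|_\infty<\eta$ and $\xi_i>1/2$ have measure $\theta$. A point of $T$ that hits one of them lies in $T_J$ and has $\A_i\y>1/4$, so it is uncontrolled. Therefore $\miss_I\ge\theta-V_Jh^k\ge\theta/2$.

\emph{Step 3: counting.} Let $\tau=(2k+33/(\beta\theta))\,\delta$, so that $\tau D\ge2k$. If $|Q(J)|\le\tau D$, all entries of $J$ are among the $\lfloor\tau D\rfloor$ smallest elements of $Q_{G_J}$. At most $n_0(\tau D)^{k-1}$ tuples have this property.

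Suppose that $n_0\tau^{k-1}\le\beta/4$. Then at least $\beta D^{k-1}/4$ good tuples have $|Q(J)|>\tau D$, and Step 2 applies to each with at least $\tau D/2$ indices $i$. Now $\miss(\A,T)$ is the average of $\miss_I$ over the at most $D^k$ ordered $k$-tuples of distinct indices. Hence $\miss(\A,T)\ge\beta\theta\tau/16>2\delta$, a contradiction.

So $n_0>\beta\tau^{-(k-1)}/4$. Since $Nh^k\ge1/2$, we also have $n_0\le\big((2+24q/\theta)Nh^k\big)^q$, and the lemma follows.
\end{proof}

We turn to the theorem. Reliability persists when $\delta$ increases, so assume $\delta\ge1/D$. Lemma~\ref{lem:reduction} gives $Nh^k\ge1/2$ and $\E\miss(\A,T)\le\delta$. Fix an outcome with $\miss(\A,T)\le2\delta$. In case (ii) it can be chosen with $\kappa(\A)\le\kappa_0$. Reordering the rows does not change $\miss(\A,T)$. As $h\le2\eps$, it remains to check the hypothesis of Lemma~\ref{lem:compression}.

\emph{(i)} Order the rows by increasing absolute value of their first entry. Let $\J$ contain all tuples of distinct indices, and let $W_J$ be the first coordinate axis. Then \eqref{eq:dominate} holds with $q=d-1$, $\Lambda=1$ and $\beta=k^{-(k-1)}$.

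\emph{(ii)} Replacing $(\A,T)$ by $(\A\mathbf M,\mathbf M^{-1}T)$, with $\mathbf M$ invertible, changes neither $\miss$ nor $\kappa$. So assume $\A^\top\A=D\,\mathbf I_d$, and order the rows by increasing Euclidean norm. A uniformly chosen row $\va$ satisfies $\E\|\va\|^4\le\kappa_0d^2$, and $\E\langle\va,\vv\rangle^2=1$ for every unit vector $\vv$. With $L^2=2\kappa_0d^2$, the event $\|\va\|>L$ contributes at most $\E\|\va\|^4/L^2\le1/2$ to the latter expectation. The event $|\langle\va,\vv\rangle|<1/2$ contributes at most $1/4$. Hence
\[
\Prob\big(\|\va\|\le L,\ |\langle\va,\vv\rangle|\ge1/2\big)\ge1/(4L^2).
\]
Let $\J$ consist of the tuples in which each row has norm at most $L$ and is at distance at least $1/2$ from the span of the preceding ones. Taking $\vv$ orthogonal to that span at each step shows that $\beta=(4L^2)^{-(k-1)}$ is admissible.

Let $W_J$ be the span of the rows in $J$, so that $q=d-k+1$. The singular values of $\A_J$ have product at least $2^{-(k-1)}$, and each is at most $L\sqrt k$. The smallest is thus at least $2^{-(k-1)}(L\sqrt k)^{-(k-2)}$. For $\z\in W_J$ and $i\le\max J$, we obtain
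\[
|\A_i\z|\le L\|\z\|\le(2L\sqrt k)^{k-1}\|\A_J\z\|_\infty ,
\]
which is \eqref{eq:dominate}. \qed

\subsection{Proof of Proposition \ref{prop:Z}}\label{ap:Z}

Take $I=\{1,\dots,d\}$, $\xi=(1/2,0,\dots,0)$ and $f(\x)=\|\x_I-\xi\|_\infty$. Let
\[
P=\{\y:\|\A_I\y-\xi\|_\infty<\eps\},\qquad\Gamma(\y)=\A^\top\phi(\y).
\]
If $f(\gamma(\z))<\eps$, then $\gamma(\z)=\phi(\y)$ for some $\y\in P$, and $\z=\B\phi(\y)$. The matrices $\B$ and $\A^\top$ differ by an invertible left factor. So, given $\A$, one uniform point of $\Z$ succeeds with probability at most $\Vol\Gamma(P)/\Vol(\A^\top\X)$.

\emph{A nearly singular $\A_I$.} Let $1/D\le\tau\le1/2$. Consider the event that the matrix of rows $2,\dots,d$ has all singular values in $[1,2]$, that the projection of $\A_1$ onto their span has norm at most $1$, and that its orthogonal component has norm in $[\tau,2\tau]$. This event has probability at least $c_0\tau$, with $c_0\in(0,1]$ depending only on $d$. Condition on a value of $\A_I$ in it.

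Then $|\det\A_I|\ge\tau$, so $\Vol P\le(2\eps)^d/\tau$. For $\y\in P$ we have $1/2-\eps\le\A_1\y\le\sqrt d\,\eps+2\tau\|\y\|$. For small $\eps$, this gives $\|\y\|\ge1/(8\tau)$.

\emph{The numerator.} The map $\Gamma$ is piecewise affine, with differential $\mathbf H(\y)=\sum_{i:|\A_i\y|<1}\A_i^\top\A_i$. Thus $\Vol\Gamma(P)\le\int_P\det\mathbf H(\y)\,d\y$. Fix $\y\in P$, and put $\vu=\y/\|\y\|$ and $Y_i=(1+\|\A_i\|^2)\mathbf 1\{|\A_i\y|<1\}$. Hadamard's inequality in an orthonormal basis containing $\vu$ gives
\[
\det\mathbf H\le(\vu^\top\mathbf H\vu)(\tr\mathbf H)^{d-1}\le\|\y\|^{-2}\Big(\sum_iY_i\Big)^d .
\]
For $i\le d$ we have $Y_i\le5$. The other $Y_i$ are independent. They satisfy $\E Y_i^s\le C\tau$ for $1\le s\le d$, because $Y_i\ne0$ forces the standard normal variable $\A_i\vu$ into $[-8\tau,8\tau]$, and the rest of $\A_i$ is independent of it. Expanding the power and using $D\tau\ge1$ gives $\E(\sum_iY_i)^d\le C(D\tau)^d$. Therefore
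\[
\E\big[\Vol\Gamma(P)\mid\A_I\big]\le C\eps^dD^d\tau^{d+1}.
\]

\emph{The denominator.} We have $\Vol(\A^\top\X)=2^d\sum_{|I'|=d}|\det\A_{I'}|$ \cite{Shephard}. Since $D\ge1/\delta$ and $\delta$ is small, we may assume $D\ge2d$. The sum over $I'$ disjoint from $I$ is independent of $\A_I$. It has mean at least $cD^d$ and second moment at most $CD^{2d}$. By the Paley--Zygmund inequality, it exceeds half its mean with probability at least some $c_1\in(0,1]$ depending only on $d$.

Apply Markov's inequality to the numerator. With conditional probability at least $c_1/2$, the ratio of the volumes is at most $C\eps^d\tau^{d+1}$. The failure probability is thus at least
\[
\tfrac12c_0c_1\tau\,\big(1-CN\eps^d\tau^{d+1}\big).
\]
Take $\tau=4\delta/(c_0c_1)$, which lies in $[1/D,1/2]$ for small $\delta\ge1/D$. Reliability then forces $CN\eps^d\tau^{d+1}\ge1/2$. \qed

\subsection{Proof of Corollary \ref{cor}}\label{ap:cor}

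\emph{(i)} By Theorem~\ref{th:lower}, the number of evaluations exceeds $N_m$ with probability at least $1/(4m)$, for each $m\le D-d+1$. With $N_0$ defined by the same formula, its expectation is at least
\[
\sum_{m=1}^{D-d+1}\frac{N_m-N_{m-1}}{4m}\ge c\,\eps^{-d}\sum_{m=1}^{D-d+1}\frac1m\binom{m+d-2}{d-2}\ge c\,\eps^{-d}\sum_{m=1}^{D-d+1}m^{d-3}.
\]
The last sum is at least $\log D$ if $d=2$, and at least $cD^{d-2}$ if $d\ge3$.

\emph{(ii)} Take $\eps=\eps_d$. Let $\psi$ be smooth, supported in $(-\eps,\eps)^d$, with values in $[-1,0]$ and $\psi(0)=-1$. The proof of Lemma~\ref{lem:reduction} applies to $\psi(\x_I-(1-\eps)\xi)$, and shows that the gap equals $1$ whenever $T$ misses $(I,\xi)$. Let $m\ge1$ be the least integer with $N_m\ge N$. Then $m\le CN^{1/(d-1)}$, and $m\le D-d+1$ when $N\le cD^{d-1}$. By \eqref{eq:miss}, the expected gap averaged over targets is at least $1/(4m)$. Some target therefore attains this bound. \qed

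\section{Main notations}

\begin{tabular}{ll}
$D$, $d$, $k$ & ambient dimension, embedding dimension, number of active variables\\
$\eps$, $\delta$, $N$ & tolerance, failure probability, budget\\
$\phi$, $\Emb$ & clipped linear map and its image\\
$\Z$, $\gamma$ & zonotope $\B\X$ and back-projection onto $\Emb$\\
$\F_k$ & 1-Lipschitz functions of $k$ coordinates\\
$\lambda$, $h$ & uniform probability on $(-1,1)^k$, radius $\eps/(1-\eps)$\\
$\miss(\A,T)$ & proportion of targets not hit by the design $T$\\
$F(\Delta)$, $e(\Delta)$ & facets and number of extreme rays of a cell $\Delta$\\
$\kappa(\A)$ & imbalance of the rows after orthonormalization
\end{tabular}

\end{document}
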